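# How far does the exactness of the strict corner relaxation extend? Lower bounds from the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strict corner relaxation of an integer program keeps integrality and the inequalities that are tight at an LP optimum. Cornuéjols, Michini and Nannicini proved that it is exact for the edge formulation of the stable set problem, whose LP bound on $n$ vertices is at least $n/2$. We show that exactness is tied to this weak bound. On suitable graphs, every formulation obtained by adding cuts with nonnegative coefficients, in the original variables, that lowers the bound to $(1/2-\varepsilon)n$ either has exponential size or has a strict corner bound that is off by an arbitrarily large factor for some weights. On random graphs of large constant average degree $d$, the best factor such formulations achieve in subexponential size is $\Theta(\log d/\log\log d)$. We also construct graphs on which, once the cuts of a single corner polyhedron are present, the strict corner closes none of the gap for some 0-1 weights, unless exponentially many further cuts of any sign pattern are added.

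*Keywords:* Stable set, strict corner relaxation, cutting planes, formulation size

## 1. Motivation

Let $\max\{wx : x\in Q\cap\mathbb Z^n\}$ be an integer program, and let $x^*$ be an optimal vertex of its Linear Programming (LP) relaxation. Gomory's corner relaxation [1] retains integrality and the $n$ inequalities of an optimal basis. The *strict corner relaxation* retains integrality and all inequalities that are tight at $x^*$. Fischetti and Monaci [2] observed on benchmark instances that the second relaxation is markedly stronger. Cornuéjols, Michini and Nannicini [3] found an extreme case. For the edge formulation of the stable set problem, a corner relaxation may give only the bound $\lfloor n/2\rfloor$, whereas the strict corner relaxation always gives the integer optimum.

The edge formulation has a poor LP bound, and one would normally add cuts to it. Cuts can harm the strict corner, because they move the optimum, and inequalities that become slack are discarded. Exactness certainly returns once the whole stable set polytope is described. We ask whether a formulation of moderate size can have both a better LP bound and strong strict corners. For formulations in the original variables, we obtain the following answers.

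- On suitable graphs, any subexponential family of cuts with nonnegative coefficients that lowers the LP bound to $(1/2-\varepsilon)n$ leaves some strict corner bound far above the optimum. The ratio can be a power of $n$, even when $e^{\sqrt n}$ inequalities are allowed.
- The same loss occurs on almost all graphs of large constant average degree, where we determine the best possible ratio up to a constant factor. That ratio is already achieved by an LP with one added cut and no integrality requirement.
- If the formulation includes the cuts of one particular corner polyhedron, no sign condition is needed, and the strict corner can fail to improve the LP bound at all.

The closest earlier result concerns another special feature of the edge formulation, the persistency theorem of Nemhauser and Trotter [4]. Rodríguez-Heck, Stickler, Walter and Weltge [5] consider rules that assign a formulation to every graph, use only facets of stable set polytopes, and are compatible with induced subgraphs and 1-sums. They show that the only persistent rules are the edge formulation and the stable set polytope. Our theorems concern a different property and are quantitative. They also allow cuts that are tailored to one graph and define no facet.

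Strong lower bounds are known for the LP value itself [6, 7]. Pelleriti and Pokutta [8] recently showed that, on some graphs of bounded degree, linear or semidefinite extended formulations with a given constant gap need size $e^{\Omega(n)}$. Schade, Sinha and Weltge [9] treat formulations with few integer variables. These results do not apply to strict corners, in which all variables remain integer. In fact no lower bound in terms of size alone is possible here, since the edge formulation is small and exact. A proof has to use the *strength* of the LP to establish the *weakness* of its strict corners.

## 2. Main results

Let $G=(V,E)$ be a graph with $n$ vertices, stability number $\alpha(G)$ and stable set polytope $S(G)$. Its edge formulation is
$$LP(G)=\{x\in[0,1]^V : x_u+x_v\le 1 \ \ \forall\, uv\in E\}.$$
For $U\subseteq V$ we write $x(U)=\sum_{u\in U}x_u$, and $x_U$ denotes the vector that agrees with $x$ on $U$ and is zero elsewhere.

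A *formulation* is a rational polytope $Q$ with $S(G)\subseteq Q\subseteq LP(G)$. Its *size* is the number of its facets other than $x_u\ge0$. It is a *packing* formulation if $Q=\{x\ge0: Ax\le\mathbf 1\}$ with $A\ge0$. Replacing the negative coefficients of a valid inequality for $S(G)$ by zeros gives a stronger valid inequality, so this class covers all undominated cuts. We call $Q$ *$\varepsilon$-improving* if
$$\max\{x(V):x\in Q\}\le(1/2-\varepsilon)n.$$

For $x\in Q$, let $T(x)=x+\operatorname{cone}(Q-x)$ be the polyhedron defined by the inequalities of $Q$ that are tight at $x$. For rational weights $w$, define
$$z_{\rm STAB}(w)=\max_{x\in S(G)}wx,\qquad z_{\rm LP}(Q,w)=\max_{x\in Q}wx,\qquad z_{\rm strict}(Q,w)=\max_{x\in T(x^*)\cap\mathbb Z^V}wx,$$
where $x^*$ maximizes $wx$ over $Q$. The choice of $x^*$ does not matter (Lemma 3.1). As in [3], every slack inequality is dropped, including slack bounds on the variables. Set
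$${\rm gap}_{\rm strict}(Q)=\sup_w\frac{z_{\rm strict}(Q,w)}{z_{\rm STAB}(w)},\qquad {\rm gap}_{\rm LP}(Q)=\sup_w\frac{z_{\rm LP}(Q,w)}{z_{\rm STAB}(w)},$$
where $w$ ranges over nonzero rational vectors $w\ge0$. The weights must be allowed to vary, because for a fixed $w$ the single cut $wx\le z_{\rm STAB}(w)$ closes the gap. We have $1\le{\rm gap}_{\rm strict}(Q)\le{\rm gap}_{\rm LP}(Q)$, and ${\rm gap}_{\rm strict}(LP(G))=1$ for every graph (Theorem 3.1).

**Theorem 2.1.** *For every $0<\varepsilon<1/2$ there is a constant $K$ with the following property. For all integers $C\ge2$ and $n\ge C^K$, there is a graph on $n$ vertices for which every $\varepsilon$-improving packing formulation $Q$ of size at most $\exp(n/C^K)$ has ${\rm gap}_{\rm strict}(Q)\ge C$.*

For these formulations, a constant ratio thus requires size $e^{\Omega(n)}$ in the worst case, and size $e^{\sqrt n}$ leaves a ratio of $n^{\Omega(1)}$.

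**Theorem 2.2.** *For every $0<\varepsilon<1/2$ there are $c_1,c_2,d_0>0$ such that, for every fixed $d\ge d_0$, there is $\eta>0$ for which the random graph $G=G(n,d/n)$ satisfies the following with probability tending to 1.*

*(i) Every $\varepsilon$-improving packing formulation $Q$ of size at most $e^{\eta n}$ has ${\rm gap}_{\rm strict}(Q)\ge c_1\ln d/\ln\ln d$.*

*(ii) The packing formulation $Q^\circ=\{x\in LP(G):x(V)\le\alpha(G)\}$ is $\varepsilon$-improving and has ${\rm gap}_{\rm LP}(Q^\circ)\le c_2\ln d/\ln\ln d$.*

Suppose now that $V$ is partitioned into triangles. The edges of the triangles determine a basis $B$ of the edge formulation that is optimal for $w=\mathbf 1$ [3, Theorem 5.3]. We call it a *triangle basis*. By the description of corner polyhedra due to Campêlo and Cornuéjols [10] (see [3, Theorem 3.4]), $LP(G)\cap{\rm corner}(B)$ is obtained from $LP(G)$ by adding $x(\Delta)\le1$ for each triangle $\Delta$ of the partition. In the next two theorems, coefficients may have any sign.

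**Theorem 2.3.** *There is an absolute constant $K$ with the following property. For all integers $C\ge 2$ and $n\ge C^K$ with $3\mid n$, there is a graph $G$ on $n$ vertices with a triangle basis $B$ such that every formulation $Q\subseteq LP(G)\cap{\rm corner}(B)$ of size at most $\exp(n/C^K)$ satisfies*
$$z_{\rm strict}(Q,w)=z_{\rm LP}(Q,w)\ge C\,z_{\rm STAB}(w)$$
*for some nonzero $w\in\{0,1\}^V$. Odd cycle inequalities need not be counted in the size.*

**Theorem 2.4.** *Suppose that every graph $G$ with a given triangle basis $B$ is assigned a formulation $Q\subseteq LP(G)\cap{\rm corner}(B)$, with facets of polynomial encoding length and with a separation algorithm that runs in polynomial time given $G$ and $B$. If $z_{\rm strict}(Q,\mathbf 1)=\alpha(G)$ always holds, then ${\rm P}={\rm NP}$.*

We do not know whether the packing assumption can be removed from Theorems 2.1 and 2.2.

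## 3. Properties of the strict corner relaxation

**Lemma 3.1.** *The value $z_{\rm strict}(Q,w)$ is the same for all optimal solutions $x^*$, whether or not they are vertices.*

*Proof.* Let $x^\circ$ lie in the relative interior of the optimal face. Only the sets of tight inequalities matter, so we may take $x^*$ and $x^\circ$ rational. Clearly $T(x^*)\subseteq T(x^\circ)$. Given an integer point $\hat x\in T(x^\circ)$, consider $\hat x+t(x^\circ-x^*)$, which has the same objective value. It satisfies the inequalities tight at $x^\circ$ for every $t$. It satisfies the other inequalities tight at $x^*$ when $t$ is large. It is integral for arbitrarily large $t$. $\square$

It follows that our lower bounds are not caused by ties. Choose an optimal vertex $x^*$ and an optimal integer point $\hat x\in T(x^*)$. An arbitrarily small perturbation of $w$, possibly creating small negative entries, makes $x^*$ the unique LP optimum, and $\hat x$ remains in its strict corner.

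The next theorem is [3, Theorem 2.2] when $w=\mathbf 1$, and closely related weighted statements appear in [11]. We include a short proof because it is the baseline for our bounds.

**Theorem 3.1.** *For every graph and every rational $w$, $z_{\rm strict}(LP(G),w)=z_{\rm STAB}(w)$.*

*Proof.* An optimal vertex $x^*$ has entries in $\{0,\frac12,1\}$ [4]. Let $H=\{u:x^*_u=\frac12\}$, let $\hat x\in T(x^*)$ be integral, and put $h=\hat x-x^*$.

The cone $T(x^*)-x^*$ is defined by sign constraints and constraints $h_u+h_v\le0$. Each of these is preserved when an odd nondecreasing function is applied to its coordinates, and none links $H$ to $V\setminus H$. Obtain $h'$ from $h$ by applying $t\mapsto{\rm sign}(t)\max\{|t|-\frac12,0\}$ on $H$. Then $h'$ lies in the cone, so $wh'\le0$.

The vector $\hat x-h'$ equals $x^*$ outside $H$ and $(1+{\rm sign}\,h_u)/2$ on $H$. It is the incidence vector of a stable set, because edges within $H$ are tight and neighbors of $H$ outside $H$ have value 0. Hence $w\hat x\le w(\hat x-h')\le z_{\rm STAB}(w)$. $\square$

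We will find bad weights by solving LPs with artificial upper bounds and then absorbing these bounds into the objective. We identify the rows $a$ of $A$ with their indices and write $|\lambda|=\sum_a\lambda_a$. Minima and positive parts of vectors are taken coordinatewise.

**Lemma 3.2.** *Let $Q=\{x\ge0:Ax\le\mathbf 1\}$ be a packing formulation and let $b,c\ge0$ be rational. Then*
$$\max\{cx:x\in Q,\ x\le b\}=\min_{\lambda\ge0}\ \big\{|\lambda|+b\,(c-\lambda A)^+\big\}. \tag{1}$$
*If $\bar x$ and $\lambda$ are optimal, then:*

*(i) every row with $\lambda_a>0$ is tight at $\bar x$;*

*(ii) $(\lambda A)_u\le c_u$ whenever $\bar x_u>0$;*

*(iii) for every $w$ with $\min(c,\lambda A)\le w\le\lambda A$, the point $\bar x$ maximizes $wx$ over all of $Q$, with value $|\lambda|$.*

*Proof.* Equation (1) is LP duality, and (i) and (ii) follow from complementary slackness. For $x\in Q$ we have $wx\le\lambda Ax\le|\lambda|$. By (i) and (ii), equality holds at $\bar x$. $\square$

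We always choose rational optimal solutions in (1).

## 4. Locally sparse graphs

We need graphs whose small subgraphs are almost bipartite and whose random induced subgraphs have only small stable sets. The use of locally sparse random graphs against general linear relaxations is due to Arora, Bollobás, Lovász and Tourlakis [6]. The arguments in this section are standard, and we give them to fix the parameters.

Let $V_\theta$ be the random set that contains each vertex independently with probability $\theta$. We use the Chernoff bounds in the following form. If $Z$ is a sum of independent variables with values in $[0,t]$, then
$$\Pr[Z\ge2\mu]\le e^{-\mu/(3t)}\ \text{ if }\mathbb EZ\le\mu,\qquad \Pr[Z\le\mu/2]\le e^{-\mu/(8t)}\ \text{ if }\mathbb EZ\ge\mu. \tag{2}$$

**Definition 4.1.** *Let $\ell\ge2$. A graph is $(k,\ell)$-sparse if (a) it has no cycle of length at most $2\ell$, and (b) for $1\le t\le2k$, every set of $t$ vertices spans fewer than $(1+\frac1{6\ell})t$ edges.*

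**Lemma 4.1.** *In a $(k,\ell)$-sparse graph, every subgraph with at most $2k$ vertices has a homomorphism to the cycle $C_{2\ell+1}$. In particular, its fractional chromatic number is at most $2+1/\ell$.*

*Proof.* We use the usual removal of long paths (compare [12]). A minimal counterexample $H$ is connected, has minimum degree at least 2, and by (a) is not a cycle. Suppressing its vertices of degree 2 gives a multigraph with $n_0$ vertices and $m_0\ge3n_0/2$ edges.

Any two vertices of $C_{2\ell+1}$, equal or not, are joined by walks of every length at least $2\ell$. Hence each edge of the multigraph represents fewer than $2\ell$ edges of $H$. Otherwise we could delete its internal vertices and extend a homomorphism of the remaining graph. Therefore
$$|E(H)|-|V(H)|=m_0-n_0\ge \frac{m_0}3\ge\frac{|E(H)|}{6\ell}\ge\frac{|V(H)|}{6\ell},$$
contrary to (b). $\square$

**Lemma 4.2.** *Let $12\le d\le n$ and $k=\lfloor nd^{-18\ell}/2\rfloor$. In $G(n,d/n)$, condition (b) fails with probability at most $12/d$, and with probability $o(1)$ if $d$ and $\ell$ are fixed. The set $X$ of vertices on cycles of length at most $2\ell$ satisfies $\mathbb E|X|\le d^{2\ell}$.*

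*Proof.* For $t\le2k$, the expected number of $t$-sets violating (b) is at most
$$\Big(\frac{en}t\Big)^t\Big(\frac{etd}{2n}\Big)^{(1+1/(6\ell))t}\le\Big(6d^2(t/n)^{1/(6\ell)}\Big)^t\le(6/d)^t.$$
Summing over $t$ gives the first claim, and dominated convergence gives the second. Finally, $\mathbb E|X|\le\sum_{j=3}^{2\ell}d^j/2\le d^{2\ell}$. $\square$

**Lemma 4.3.** *For integers $\ell\ge2$, $q\ge4$ and $n\ge q^{127\ell}$, there is a $q$-colorable $(k,\ell)$-sparse graph $G$ on $n$ vertices, with $nq^{-127\ell}\le k\le n$, such that*
$$\mathbb E\,\alpha(G[V_\theta])\le 8\theta n/q\qquad\text{for all }\theta\in[q^{-2},1].$$

*Proof.* Take $d=q^7$, $k$ as in Lemma 4.2, and $r=\lceil n/q^3\rceil$. The probability that $G(n,d/n)$ has two disjoint $r$-sets with no edge between them is at most $4^ne^{-dr^2/n}\le4^ne^{-qn}$. By Lemma 4.2 and Markov's inequality, some outcome has no such pair, satisfies (b), and has $|X|\le2d^{2\ell}\le n/q^3$.

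Partition its vertices into sets $P_1,\dots,P_q$ of size at most $2n/q$. Delete the edges within each part and the edges meeting $X$. The resulting graph $G$ is $q$-colorable and $(k,\ell)$-sparse.

Let $I$ be a stable set of $G$ disjoint from $X$. If $|I|\ge\max_j|I\cap P_j|+2r$, the parts can be divided into two groups that each contain at least $r$ vertices of $I$. An edge between these vertices then survives in $G$, a contradiction. Hence, for every $U\subseteq V$,
$$\alpha(G[U])\le\max_j|U\cap P_j|+5n/q^3 .$$
The variables $|V_\theta\cap P_j|$ have means at most $2\theta n/q$, and their variances sum to at most $\theta n$. Thus
$$\mathbb E\,\alpha(G[V_\theta])\le2\theta n/q+\sqrt{\theta n}+5n/q^3\le8\theta n/q.\qquad\square$$

## 5. Optimizing over the strict corners of an improving formulation

The argument has two steps. First, a small formulation contains a point close to $\frac12$ on a sparse random set of vertices, while an improving formulation contains no such point on all of $V$. At some intermediate density, the cuts must therefore carry substantial dual weight. Second, at this density we set a few random variables to zero and let the others grow slightly. The cuts that remain tight have small coefficients on the zeroed variables. We can then give these variables large integer values without leaving the strict corner.

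Up to Theorem 5.1 we make the following assumptions.

- The number $\varepsilon\in(0,1/2)$ is rational and $1\le k\le n$ is an integer. The graph $G$ has chromatic number at most $q$, and every subgraph on at most $k$ vertices has fractional chromatic number at most $2+\varepsilon$.
- With $s=\lceil\log_2(2q/\varepsilon)\rceil$, the rational number $\Gamma$ satisfies
$$\sum_{i=0}^{s-1}\frac{2^i}{n}\,\mathbb E\,\alpha(G[V_{2^{-i}}])\le\Gamma\le1. \tag{3}$$
- The polytope $Q=\{x\ge0:Ax\le\mathbf 1\}$ is an $\varepsilon$-improving packing formulation with $M$ rows, where
$$\ln M+2s\le 2^{-18}\,\varepsilon^3\,\Gamma k/s. \tag{4}$$

Put $\beta=(1-\varepsilon)/2$. Each row $a$ is valid for $S(G)$, so $a(V)\le q$ and its $k$ largest entries sum to at most $2+\varepsilon$. Let $\tilde a$ be obtained by replacing these $k$ entries with zeros. The entries of $\tilde a$ are at most $3/k$. Since $(2+\varepsilon)\beta\le1-\varepsilon/2$, every $x\in[0,\beta]^V$ satisfies
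$$ax\le1-\frac\varepsilon2+\tilde ax,\qquad 0\le\tilde a_ux_u\le\frac3{2k}\quad\forall\,u\in V. \tag{5}$$

**Lemma 5.1.** *There are a nonempty set $U\subseteq V$, a rational vector $0\le c\le\mathbf 1_U$, and a rational maximizer $y$ of $cx$ over $Q$, such that $y\le\beta\mathbf 1_U$ and*
$$L:=cy\ \ge\ \frac{\varepsilon}{8\Gamma}\,\alpha(G[U])+\frac{\varepsilon}{8s}\,|U|. \tag{6}$$

*Proof.* For $U\subseteq V$, let $f(U)=\max\{x(U):x\in Q,\ x\le\beta\mathbf 1_U\}$. Fix an optimal dual solution $\lambda^U$ in (1) and put $L(U)=|\lambda^U|$. Then
$$f(U)=L(U)+\beta\sum_{u\in U}\big(1-(\lambda^UA)_u\big)^+ .$$
Let $U'$ contain each element of $U$ independently with probability $1/2$. Using $\lambda^U$ as a dual solution for $U'$ gives
$$\mathbb Ef(U')\le \tfrac12\big(f(U)+L(U)\big).$$
Consequently, the numbers $g_i=2^i\,\mathbb Ef(V_{2^{-i}})/n$ satisfy
$$g_{i+1}-g_i\le2^i\,\mathbb EL(V_{2^{-i}})/n. \tag{7}$$

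Since $Q$ is $\varepsilon$-improving, $g_0\le1/2-\varepsilon$. To bound $g_s$, let $x$ equal $\beta$ on $V_{2^{-s}}$ and zero elsewhere. Every row has $\mathbb E\,\tilde ax\le2^{-s}q/2\le\varepsilon/4$. By (2), (4) and (5),
$$\Pr[x\notin Q]\le Me^{-\varepsilon k/18}\le4^{-s}.$$
When $x\in Q$, we have $f(V_{2^{-s}})=\beta|V_{2^{-s}}|$. Hence $g_s\ge\beta-2^{-s}\beta\ge1/2-3\varepsilon/4$.

Summing (7) and using (3), we obtain
$$\sum_{i=0}^{s-1}\frac{2^i}n\,\mathbb E\Big[L(V_{2^{-i}})-\frac\varepsilon{8\Gamma}\alpha(G[V_{2^{-i}}])-\frac\varepsilon{8s}|V_{2^{-i}}|\Big]\ge\frac\varepsilon4-\frac\varepsilon8-\frac\varepsilon8=0.$$
The bracket vanishes on the empty set, and the set for $i=0$ is $V$. So the bracket is nonnegative for some nonempty $U$. Let $y$ attain $f(U)$ and put $c=\min(\mathbf 1_U,\lambda^UA)$. By Lemma 3.2(iii), $y$ maximizes $cx$ over $Q$ with value $L(U)$. $\square$

Fix $U,c,y,L$ as in Lemma 5.1, and define
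$$\tau=\frac{\varepsilon^2}{512\,s},\qquad\delta=\tau\Gamma,\qquad Y=\{u\in U:y_u\ge\tau\}.$$
Note that $\delta\le\tau\le\varepsilon/8$.

**Lemma 5.2.** *There is a set $R\subseteq Y$ such that $cy_R\le\delta L/4$ and every row with $ay_Y\ge1-\varepsilon/4$ satisfies $ay_R\ge\delta\varepsilon/64$.*

*Proof.* Put each element of $Y$ in $R$ independently with probability $\delta/8$. By Markov's inequality, the first requirement fails with probability at most $1/2$.

If $ay_Y\ge1-\varepsilon/4$, then $\tilde ay_Y\ge\varepsilon/4$ by (5), and so $\mathbb E\,\tilde ay_R\ge\delta\varepsilon/32$. By (2), the second requirement fails for this row with probability at most $e^{-\delta\varepsilon k/384}$. Since $512\cdot384<2^{18}$, condition (4) gives $Me^{-\delta\varepsilon k/384}\le e^{-2s}<1/2$. $\square$

**Theorem 5.1.** *There is a nonzero rational $w\ge0$ such that*
$$z_{\rm strict}(Q,w)\ge\frac{\varepsilon}{256}\,z_{\rm LP}(Q,w),\qquad z_{\rm STAB}(w)\le\frac{17\,\Gamma}{\varepsilon}\,z_{\rm LP}(Q,w).$$
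*In particular, ${\rm gap}_{\rm strict}(Q)\ge\varepsilon^2/(4352\,\Gamma)$.*

*Proof.* Take $R$ from Lemma 5.2 and let $W=U\setminus R$. Apply Lemma 3.2 with objective $c$ and upper bound $b=(1+\delta)y_W$. Let $\bar x$ and $\lambda$ be optimal, and put $\Lambda=|\lambda|$. Define
$$w_u=\begin{cases}(\lambda A)_u&\text{for }u\in R,\\ \min\{c_u,(\lambda A)_u\}&\text{for }u\notin R,\end{cases}\qquad\qquad \hat x=\lfloor y_R/\delta\rfloor .$$
By Lemma 3.2(iii), $\bar x$ maximizes $wx$ over $Q$, and $z_{\rm LP}(Q,w)=\Lambda$.

We first bound $\Lambda$ from below. Since $c\bar x\le L$ and $Ay_W\le\mathbf 1$, equation (1) gives
$$L\ \ge\ \Lambda+(1+\delta)(cy_W-\lambda Ay_W)\ \ge\ \Lambda+(1+\delta)\big((1-\delta/4)L-\Lambda\big).$$
As $(1+\delta)(1-\delta/4)\ge1+\delta/2$, this yields $\Lambda\ge L/2>0$. By (6),
$$\alpha(G[U])\le16\,\Gamma\Lambda/\varepsilon,\qquad|U|\le16\,s\Lambda/\varepsilon. \tag{8}$$

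Next we show that $\hat x\in T(\bar x)$. If a row $a$ is tight at $\bar x$, then $1=a\bar x\le(1+\delta)ay_W$, so $ay_W\ge1-\delta$. Since $ay\le1$, we get
$$ay_R\le\delta\qquad\text{for every row tight at }\bar x. \tag{9}$$
Thus $a\hat x\le1$ for all these rows. Also $\hat x\ge0$, so $\hat x$ is an integer point of $T(\bar x)$. By Lemma 3.1, $z_{\rm strict}(Q,w)\ge w\hat x$.

We now estimate $w\hat x$. Outside $Y$, the entries of $\bar x$ are at most $2\tau$, and they vanish outside $U$. Lemma 3.2(ii) and (8) give
$$\sum_a\lambda_a\,a\bar x_{V\setminus Y}\le c\,\bar x_{V\setminus Y}\le2\tau|U|\le\varepsilon\Lambda/16 .$$
Hence the rows with $\lambda_a>0$ and $a\bar x_{V\setminus Y}\le\varepsilon/8$ have total multiplier at least $\Lambda/2$. Each of them is tight at $\bar x$, and therefore satisfies
$$ay_Y\ge\frac{a\bar x_Y}{1+\delta}\ge(1-\varepsilon/8)(1-\delta)\ge1-\varepsilon/4 .$$
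By Lemma 5.2, $wy_R=\sum_a\lambda_a\,ay_R\ge\delta\varepsilon\Lambda/128$. On $R$ we have $y_u\ge\tau\ge\delta$, so $\hat x\ge y_R/(2\delta)$. It follows that $w\hat x\ge\varepsilon\Lambda/256$.

Finally, (9) gives $wy_R\le\delta\Lambda$, and so $w(R)\le\delta\Lambda/\tau=\Gamma\Lambda$. Outside $R$ we have $w\le c\le\mathbf 1_U$. By (8),
$$z_{\rm STAB}(w)\le\alpha(G[U])+w(R)\le17\,\Gamma\Lambda/\varepsilon.\qquad\square$$

*Proof of Theorem 2.1.* By decreasing $\varepsilon$, we may assume that it is rational. Let $\ell=\lceil1/\varepsilon\rceil$, let $q$ be at least a sufficiently large constant $q_0(\varepsilon)$, and let $n\ge q^{130\ell}$. Take $G$ from Lemma 4.3. By Lemma 4.1 it satisfies the first standing assumption.

For $i<s$ we have $2^{-i}>\varepsilon/(2q)\ge q^{-2}$, so (3) holds with $\Gamma=8s/q$. The right-hand side of (4) equals $2^{-15}\varepsilon^3k/q\ge2nq^{-128\ell}$, and $2s\le q\le nq^{-128\ell}$. Hence (4) holds whenever $\ln M\le nq^{-128\ell}$. Since $s=O(\log q)$, Theorem 5.1 gives ${\rm gap}_{\rm strict}(Q)\ge\sqrt q$.

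Choose an integer $j\ge2$ with $2^j\ge q_0$, and set $q=C^j$ and $K=130\ell j$. $\square$

The exponent $n/C^K$ has the right form, up to the value of $K$. To see this, split $V$ into $C$ blocks of at most $\lceil n/C\rceil$ vertices. On each block, take a rational $\frac12$-net of the unit ball of the norm $a\mapsto z_{\rm STAB}((|a_u|)_u)$. By the volume bound, $5^{\lceil n/C\rceil}$ points suffice. The cuts $\sum_u|a_u|x_u\le1$, for $a$ in the net, force the restriction of $x$ to the block into $2S(G)$. So on every graph, $C\cdot5^{\lceil n/C\rceil}$ packing cuts give ${\rm gap}_{\rm LP}\le2C$.

For random graphs we use two known results. Łuczak [13] proved that, for every sufficiently large fixed $d$, the chromatic number of $G(n,d/n)$ is at most $d/\ln d$ with probability tending to 1. Martinsson [14, Theorem 1.2] proved that triangle-free $D$-degenerate graphs have fractional chromatic number at most $(4+o(1))D/\ln D$ as $D\to\infty$.

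*Proof of Theorem 2.2.* All assertions about $G$ below hold with probability tending to 1. Fix a rational $\varepsilon'\in[\varepsilon/4,\varepsilon/2]$, and put $\ell=\lceil1/\varepsilon'\rceil$ and $q=d/\ln d$. By Lemma 4.2, $G$ satisfies (b) with $k=\Omega(n)$, and $|X|\le\ln n$. The graph $G'=G-X$ is $(k,\ell)$-sparse and has chromatic number at most $q$.

Fix $\theta\le 1$ with $\theta d\ge e$, and let $t=\lceil3n\ln(\theta d)/d\rceil$. Over the choice of both $G$ and $V_\theta$, the expected number of stable $t$-sets in $V_\theta$ is at most
$$\binom nt\theta^te^{-dt(t-1)/(2n)}\le\Big(\frac e3(\theta d)^{-1/2}e^{d/(2n)}\Big)^t=o(1).$$
By Markov's inequality, $G$ satisfies
$$\mathbb E\big[\alpha(G[V_\theta])\mid G\big]\le3n\ln(\theta d)/d+o(n). \tag{10}$$
For $\theta=1$, the same count gives $\alpha(G)\le3n\ln d/d$.

(i) We apply Theorem 5.1 to $G'$ and $\varepsilon'$. Let $D=(\varepsilon'/2)\ln d$. For $i<s$ we have $2^{-i}d\ge2^{s-1-i}D$. The function $\ln x/x$ decreases for $x\ge e$, so by (10) the sum in (3) for $G'$ is at most
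$$4\sum_{j\ge0}\frac{\ln(2^jD)}{2^jD}\le\frac{16\ln D}{D}.$$
We may thus take $\Gamma=O(\ln\ln d/(\varepsilon\ln d))$, independent of $n$. Since $k=\Omega(n)$, condition (4) holds for $M\le e^{\eta n}$ with a suitable $\eta>0$.

The face $Q'=\{x\in Q:x_X=0\}$ is an $\varepsilon'$-improving packing formulation for $G'$, of size at most that of $Q$. For weights that vanish on $X$, an optimal point of $Q'$ is optimal for $Q$, because $A\ge0$. Its strict corner in $Q'$ is contained in its strict corner in $Q$. Therefore
$${\rm gap}_{\rm strict}(Q)\ge{\rm gap}_{\rm strict}(Q')=\Omega(\varepsilon^3\ln d/\ln\ln d).$$

(ii) For large $d$, the bound on $\alpha(G)$ shows that $Q^\circ$ is $\varepsilon$-improving. Let $D'=\lceil15\ln d\rceil$. For $t\le3n\ln d/d$, the expected number of $t$-sets that span at least $D't$ edges is at most
$$\Big[\frac{en}t\Big(\frac{etd}{2nD'}\Big)^{D'}\Big]^t\le\Big[\frac{en}t\Big(\frac{td}n\Big)^2e^{2-D'}\Big]^t\le(t/n)^t.$$
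These bounds sum to $o(1)$. So every set $U$ with $|U|\le\alpha(G)$ induces a $2D'$-degenerate graph. The graph $G[U\setminus X]$ is triangle-free, and $G[X]$ is 2-degenerate by (b). By Martinsson's theorem, $G[U]$ has fractional chromatic number at most $3+O(D'/\ln D')$.

Given $w\ge0$, let $U$ consist of the $\alpha(G)$ heaviest vertices. Then
$$z_{\rm LP}(Q^\circ,w)\le w(U)\le O(\ln d/\ln\ln d)\,z_{\rm STAB}(w).\qquad\square$$

## 6. Adding the cuts of a single corner polyhedron

Given a graph $F$, let $G=F\,\square\,K_3$. This graph has a triangle $\Delta_u=\{u\}\times\{1,2,3\}$ for each vertex $u$ of $F$, and edges $(u,j)(v,j)$ for each edge $uv$ of $F$ and each $j$. Stable sets of $G$ are proper partial 3-colorings of $F$. Let $B$ be the triangle basis given by the $\Delta_u$, and write $x^u\in\mathbb R^3$ for the restriction of $x$ to $\Delta_u$. Define
$$\mathcal D=\Big\{\xi\in\mathbb R^3:\ \xi_1+\xi_2+\xi_3=1,\ \ |\xi_j-\tfrac13|\le\tfrac1{20}\ \ \forall\, j\Big\}.$$
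For $W\subseteq V(F)$, let $\mathcal D_W$ be the set of vectors $x$ with $x^u\in\mathcal D$ for $u\in W$ and $x^u=0$ otherwise. We show that a small formulation contains all of $\mathcal D_W$ for a random $W$.

In the next two lemmas, $F$ is $q$-colorable and $(k,2)$-sparse with $1\le k\le|V(F)|$, and $p=1/(15q)$.

**Lemma 6.1.** *Let $H\subseteq V(F)$ with $|H|\le k$. If $x^u\in\mathcal D$ for $u\in H$ and $x^u=(p,p,p)$ for $u\notin H$, then $x\in S(G)$.*

*Proof.* Starting from $H$, repeatedly add a vertex that has at least three neighbors in the current set. After $k$ additions, a set of at most $2k$ vertices would span at least $3k$ edges, contrary to (b). So the process stops at a set $\bar H$ with $|\bar H|\le2k$, and every other vertex has at most two neighbors in $\bar H$. Put $h^u=x^u-(\frac13,\frac13,\frac13)$ for $u\in H$, and $h^u=0$ for $u\in\bar H\setminus H$.

By Lemma 4.1, $F[\bar H]$ has a homomorphism to the 5-cycle with positions $0,1,2,3,4$. Compose it with a uniformly random rotation. Independently, take a uniformly random permutation $\pi$ of the three colors. Give the vertices in positions $1,2,3,4$ the colors $\pi(1),\pi(2),\pi(3),\pi(1)$, respectively.

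A vertex $u$ in position 0 may use either of the two colors $j,j'$ different from $\pi(1)$. Give it color $j$ with probability $\frac12+5(h^u_j-h^u_{j'})\in[0,1]$. The coloring is proper. Since the entries of $h^u$ sum to zero, $u$ receives color $j$ with probability $\frac13+5h^u_j$ conditional on being in position 0. In the other positions this probability is $\frac13$. Overall it is $\frac13+h^u_j<\frac25$.

Now choose, uniformly and independently, one of $q$ stable sets partitioning $V(F)$ and a color $j$. Give color $j$ to each vertex of that set which lies outside $\bar H$ and has no neighbor of color $j$ in $\bar H$. Each vertex outside $\bar H$ receives each color with probability at least $\frac1{3q}(1-\frac45)=p$.

We have constructed a random stable set of $G$ whose expected incidence vector is at least $x$. Hence $x\in S(G)$. $\square$

**Lemma 6.2.** *Let $ax\le b$ be valid for $S(G)$, and let $W$ contain each vertex of $F$ independently with probability $\theta=p/2$. With probability at least $1-2e^{-\theta k/6}$, the inequality holds on all of $\mathcal D_W$.*

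*Proof.* The inequality $a^+x\le b$ is also valid and is stronger on nonnegative vectors, so assume $a\ge0$. Put $\omega_u=a(\Delta_u)$. Let $H$ index the $k$ largest values $\omega_u$, and let $t$ be the smallest of these $k$ values. We claim that, with the stated probability,
$$\omega(W\setminus H)\le p\,\omega\big(V(F)\setminus(H\cap W)\big). \tag{11}$$

This is trivial if $t=0$. Otherwise let $\mu=\theta\big(\omega(V(F)\setminus H)+kt/2\big)$. By (2),
$$\Pr[\omega(W\setminus H)\ge2\mu]\le e^{-\theta k/6},\qquad\Pr[|H\cap W|\ge k/2]\le e^{-k/12}\le e^{-\theta k/6}.$$
If neither event occurs, then $\omega(H\setminus W)\ge kt/2$, and (11) follows.

For $x\in\mathcal D_W$, inequality (11) gives
$$ax\le\sum_{u\in H\cap W}a^ux^u+\omega(W\setminus H)\le\sum_{u\in H\cap W}a^ux^u+p\sum_{u\notin H\cap W}\omega_u .$$
The last expression is at most $b$, by Lemma 6.1 applied to $H\cap W$. $\square$

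*Proof of Theorem 2.3.* Let $q=192C$ and $m=n/3$. If $K$ is a sufficiently large absolute constant, Lemma 4.3 with $\ell=2$ provides a graph $F$ on $m$ vertices with $k\ge mq^{-254}$. Let $G=F\,\square\,K_3$, and choose $W$ at random with $\theta=1/(30q)\ge q^{-2}$.

All odd cycle inequalities hold on $\mathcal D_W$. Indeed, the only triangles of $G$ are the $\Delta_u$, and on longer odd cycles it suffices that all entries are below $2/5$. Let $M\le\exp(n/C^K)$ be the number of remaining facets of $Q$, apart from nonnegativity. By Lemma 6.2, the bounds (2), Lemma 4.3 and Markov's inequality, the conditions
$$\mathcal D_W\subseteq Q,\qquad|W|\ge\theta m/2,\qquad\alpha(F[W])\le32\,\theta m/q$$
hold together with probability at least $1-2Me^{-\theta k/6}-e^{-\theta m/8}-\frac14$. Since $q\le C^9$, this is positive when $K$ is large enough. Fix such a set $W$, and let $w$ be the incidence vector of $\bigcup_{u\in W}\Delta_u$.

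The inequalities $x(\Delta_u)\le1$ hold on $Q$. So $z_{\rm LP}(Q,w)=|W|$, and every point of $\mathcal D_W$ is optimal. The point $w/3$ lies in the relative interior of $\mathcal D_W$. Hence every inequality of $Q$ that is tight at $w/3$ is tight on the affine hull of $\mathcal D_W$. This affine hull contains the integer point with $x^u=(1,0,0)$ for all $u\in W$, whose value is $|W|$. By Lemma 3.1, $z_{\rm strict}(Q,w)=|W|$. On the other hand,
$$z_{\rm STAB}(w)\le3\alpha(F[W])\le192\,|W|/q=|W|/C.\qquad\square$$

The last proof also uses the affine hull of the optimal face. The resulting test is in the spirit of the combined LP and affine relaxation of Brakensiek, Guruswami, Wrochna and Živný [15].

*Proof of Theorem 2.4.* Let $F$ be any graph on $m$ vertices, and let $Q$ be the formulation assigned to $G=F\,\square\,K_3$ and $B$. Then $z_{\rm LP}(Q,\mathbf 1)\le m$, and $F$ is 3-colorable if and only if $\alpha(G)=m$.

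Let $\Phi$ be the optimal face of $Q$ for the objective $\mathbf 1$, and let $x^\circ$ lie in its relative interior. The points of $T(x^\circ)$ with value $z_{\rm LP}(Q,\mathbf 1)$ are exactly the points of the affine hull of $\Phi$. By Lemma 3.1 and the hypothesis, $F$ is therefore 3-colorable if and only if $z_{\rm LP}(Q,\mathbf 1)=m$ and this affine hull contains an integer point.

The LP value and the affine hull of $\Phi$ can be computed in polynomial time from the separation algorithm. Integer solvability of a rational system of equations can also be decided in polynomial time [16, Chapters 5 and 6]. This decides 3-colorability in polynomial time. $\square$
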